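# Mitigation vs. Detection Against All Efficient Attackers: The Role of Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser proved that defense by mitigation (DbM) and defense by detection (DbD) are equivalent for classification. Using fully homomorphic encryption and other tools, they separated the two for generation, with a mitigator that withstands attackers holding less data than the trainer. We study mitigators that withstand *every* polynomial-time attacker and whose error is sufficiently below the inverse of the answer length.

We first show that, for every learning task, such a mitigator yields a DbD whose detector uses a statistical zero-knowledge (SZK) oracle. No oracle is needed for answers of logarithmic length.

We then consider tasks that can be sampled and graded efficiently. If such a task has such a mitigator, and detection fails even when the detector may run longer than the attacker, then oblivious transfer and public-key encryption exist. For attacks that are computationally indistinguishable from natural inputs we obtain a characterization. Separating tasks exist at every inverse-polynomial error, with a fixed polynomial answer length, **if and only if** leveled compact homomorphic encryption for OR exists. Under the Decisional Diffie–Hellman assumption, one task works for all errors. The attack in our separation uses more samples than the trainer.

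## 1 Introduction

A defender facing an adversarial input can raise an alarm, or can try to answer correctly anyway. Gluch and Goldwasser [2025] formalized these options as *defense by detection* (DbD) and *defense by mitigation* (DbM). In a DbD, a published model gives the answers, and a detector must flag any batch of inputs on which that model does badly. In a DbM, the defender may also compute new answers after seeing the batch.

When each input has one valid answer, the two notions coincide. The detector compares the model's answers with the mitigator's. For generation this comparison is useless, since two correct answers can differ. Gluch and Goldwasser gave a generative task with a DbM and no DbD, built from identity-based fully homomorphic encryption, zk-SNARKs and signatures. Their mitigator is proved secure against attackers who have fewer samples than the trainer.

This leaves two questions.

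(1) Can mitigation beat detection under the usual standard of cryptography, where the attacker may use any polynomial amount of time and data?

(2) Is homomorphic encryption merely convenient for building an example, or does mitigation without detection **require** it?

### Our Contributions

Throughout, a mitigator must be sound against all efficient attackers, with no further bound on their samples. We call a task *mitigable* if it has such a mitigator for every inverse-polynomial error. A task is *efficient* if, given its hidden parameters, one can sample data and grade answers in polynomial time. Models may be randomized.

- **An equivalence for all tasks (Theorem 1).** Every mitigable task has a DbD whose detector uses an SZK oracle. In particular, polynomially many samples always suffice for detection. If SZK = BPP, or if answers have logarithmic length, then mitigation and detection are equivalent, however many answers are valid.

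- **Separations give public-key cryptography (Theorem 2).** Suppose an efficient task is mitigable, yet for every trainer, attackers with some fixed polynomial running time defeat all efficient detectors. Then oblivious transfer and public-key encryption exist.

- **The exact assumption (Theorem 3).** Call an attack *invisible* if its inputs are computationally indistinguishable from natural ones. An efficient mitigable task with an invisible attack on every trainer yields leveled compact homomorphic encryption for OR. Conversely, this primitive yields a separating task for each inverse-polynomial error, with a fixed answer length. Under Decisional Diffie–Hellman (DDH), a single task is mitigable and has an invisible attack.

Under DDH, then, the answer to (1) is yes. In this security regime, for efficient tasks and invisible attacks, so is the answer to (2). The mitigator itself serves as the homomorphic evaluation algorithm.

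The reductions need only one mitigator, whose error is below $1/\ell$ by a polynomial factor, where $\ell$ is the answer length. That factor does not depend on $\ell$. At error $n^{O(1)}/\ell$, where $n$ is the security parameter, one-way functions already give a separation (Remark 4).

We make no necessity claim for mitigators that resist only sample-limited attackers. Also, our attack draws more samples than the trainer, whereas that of Gluch and Goldwasser draws fewer. Their separation has a cheaper attack, and ours has a stronger defense.

## 2 Technical Overview

A mitigator has two advantages over a published model. It keeps secrets, and it sees a whole batch. We remove the first and show how to test whether the second is being used.

**Removing secrets.** To answer one input $x$, place it in a batch of natural inputs and run the mitigator. Publish many independent copies of this procedure, secrets included, and let the model $f$ pick a random copy on each call. A number of copies proportional to the input length makes $f$ about as accurate as a fresh secret copy on all inputs at once.

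**Probing the batch.** Suppose that $f$ does badly on a small adversarial batch $\mathbf x$. Dilute $\mathbf x$ by a factor of $r$ with natural inputs. A mitigator with error well below $1/r$ must either flag the diluted batch or answer most of $\mathbf x$ correctly.

Now pick $x\in\mathbf x$ and consider two distributions. Let $C_0$ be the mitigator's answer to $x$ among natural inputs only. Let $C_1$ be its answer, or its flag, when the rest of $\mathbf x$ is present too. Then $C_0$ is often a wrong answer and $C_1$ rarely is. So the two are statistically far apart, and grading the answer tells them apart.

If $\mathbf x$ is natural, it is just one of $r$ interchangeable blocks. An answer of $\ell\ll r$ bits cannot depend much on a typical block. With a suitable choice of the other blocks, $C_0$ and $C_1$ are therefore close.

We call $(x,C_0,C_1)$ a *probe*. Where the reduction for classification compares two answers, ours compares two distributions of answers. That is the Statistical Difference problem, which is complete for SZK.

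**From probes to cryptography.** View a probe as a public key under which a bit $\beta$ is encrypted by sampling $C_\beta$. Adversarial probes can be decrypted by whoever can grade answers, while natural probes lose the message. If detection is hard, the two kinds of key cannot be told apart reliably. This leads to oblivious transfer.

An invisible attack gives more. Encrypt 0 as a block of natural inputs and 1 as a block of attack inputs. Run the mitigator on $r$ such blocks together with one further attack input $x^*$. Its short answer to $x^*$ is often wrong if all blocks encrypt 0, and rarely wrong otherwise. The answer is thus an encryption of the OR.

**The converse.** In our task, inputs belong to hidden levels of geometrically decreasing probability. Each input carries an encryption of half of its level's secrets, and a valid answer must contain one from the other half. A model fails on any level it never saw. The mitigator homomorphically ORs the whole batch, so any two inputs of the same level answer each other.

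## 3 Related Work

**Detection and mitigation.** Our definitions come from Gluch and Goldwasser [2025]. A revised version of that work [Gluch et al., 2026] adds a running-time separation, and a dichotomy between transferable attacks and defenses for classification. Its mitigators also face attackers whose resources are tied to the training budget. Goldwasser et al. [2020] defend VC classes against arbitrary test batches by abstaining. Tramèr [2022] gives an inefficient reduction from robust classification to detection for bounded perturbations.

**Cryptography from hardness in learning.** Degwekar et al. [2019] derive one-way functions from hardness of robust classification. Głuch et al. [2024] construct transferable attacks from fully homomorphic encryption and show that such attacks imply basic cryptographic hardness. Nissim et al. [2023] derive key agreement from certain attacks on adaptive data analysis. Our constructions use both the attack and the defense: the former gives secrecy and the latter gives homomorphism.

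**Compression.** The fact that a short output is insensitive to a typical input block is Drucker's [2015] distributional stability, which he used to obtain SZK upper bounds. Related arguments turn private-key homomorphic encryption into public-key encryption [Rothblum, 2011], break private information retrieval with an SZK oracle [Liu and Vaikuntanathan, 2016], and obtain cryptography from lossy reductions [Ball et al., 2020]. See also Ishai et al. [2023]. Those works start from a compressing or homomorphic object. Our contribution is to find one inside a mitigator.

We also use sparsification by sampling [Newman, 1991], oblivious transfer from lossy keys [Peikert et al., 2008], and the standard amplifications of weak oblivious transfer [Damgård et al., 1999]. The paired secrets in our task are modeled on Lamport [1979].

## 4 Connections to Transferable Attacks

Gluch and Goldwasser conjecture that a task with an adversarial attack also has a transferable one, and they interpret the absence of a DbM as the existence of a transferable attack. Under this reading, an attack must transfer to defenders who see the whole batch.

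For efficient tasks, invisible attacks and polynomial resources, Theorem 3 shows that the conjecture is false under DDH. It is true if leveled compact OR-encryption does not exist, since then no efficient task with an invisible attack is mitigable. The attackers in that proof never look at the defender's model. They train and attack an ensemble of their own, as is done in practice [Liu et al., 2017].

The reading matters. Our attack does fool every fixed model trained within a given sample budget. It fails only against a defender that combines the inputs in a batch.

## 5 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathrm{TV}$ for total variation distance. *Efficient* means uniform probabilistic polynomial time in the security parameter $n$. A *polynomial* is an efficiently computable, polynomially bounded function of $n$. Error parameters are inverse polynomials of value at most $1/2$. All guarantees are meant for sufficiently large $n$.

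**Definition 1 (Learning Task).** A *learning task* $\mathbb L$ has inputs $\mathcal X=\{0,1\}^d$ and answers $\mathcal Y=\{0,1\}^\ell$, for polynomials $d,\ell$. For each $n$ it gives a distribution over instances $\theta$. An instance determines a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and a function $h:\mathcal X\times\mathcal Y\to\{0,1\}$, where $h(x,y)=1$ means that $y$ is wrong for $x$.

The task is *efficient* if $\theta$ can be sampled efficiently and, given $\theta$, one can efficiently sample $\mathcal D$ and compute $h$.

Every experiment begins by drawing $\theta$, and probabilities include this draw unless $\theta$ is fixed. Defenders and attackers get samples from $\mathcal D$ but do not get $\theta$. *Natural* inputs are independent draws from the input marginal of $\mathcal D$.

A *model* $f$ is a randomized circuit, evaluated with fresh coins on each input. Let $\mathsf{err}(f)$ be its probability of answering a natural input wrongly. For batches of size $q$, let $\mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_i h(x_i,y_i)$. We use an extra symbol $\bot$ and set $h(x,\bot)=0$.

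## 6 Formal Definitions

**Definition 2 (DbM and DbD).** An $(\epsilon,\delta)$-*DbM* consists of a polynomial batch size $q$ and two efficient algorithms with sample access. The trainer outputs $(f,\mathsf{priv})$. The mitigator receives $(f,\mathsf{priv})$ and $\mathbf x\in\mathcal X^q$, and outputs answers $\mathbf y\in\mathcal Y^q$ and a flag $b$. We require:

- **Correctness.** $\Pr[\mathsf{err}(f)>\epsilon]\le\delta$.
- **Completeness.** $\Pr[b=1]\le\delta$ when $\mathbf x$ is natural.
- **Soundness.** For every efficient attacker $\mathbf V$ and $\mathbf x\leftarrow\mathbf V^{\mathcal D}(f)$,
$$\Pr[\mathsf{err}(\mathbf x,\mathbf y)>\epsilon\text{ and }b=0]\le\delta .$$

An $(\epsilon,\delta)$-*DbD* is the same, except that the second algorithm, the detector, outputs only $b$, and $\mathbf y=f(\mathbf x)$. A task is *mitigable* (*detectable*) if it has a DbM (DbD) for all inverse polynomials $\epsilon,\delta$.

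Every DbD is also a DbM.

*Remark 1.* Apart from using uniform attackers, we depart from Gluch and Goldwasser in two ways. We do not limit the attacker's samples. We also consider only inverse-polynomial $\epsilon$, while they ask for running time polylogarithmic in $1/\epsilon$. The mitigator of Section 9 takes time polynomial in $1/\epsilon$.

We consider a weak and a strong way for detection to fail.

**Definition 3 (Evadable Task).** A task is *evadable* if there are inverse polynomials $\epsilon,\delta_0$ with the following property. For every efficient $(\epsilon,\delta_0)$-correct trainer and every polynomial batch size, there is a polynomial $\tau$ such that every efficient detector is defeated by some attacker running in time $\tau$. *Defeated* means that, for each large $n$, either completeness or soundness against that attacker fails at $(\epsilon,\delta_0)$.

**Definition 4 (Invisible Attack).** A task has an *invisible attack of strength* $\gamma$, an inverse polynomial, if for every efficient trainer there is an efficient $\mathbf V$ producing one input $x\leftarrow\mathbf V^{\mathcal D}(f)$ such that:

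- $\Pr[h(x,f(x))=1]\ge\gamma$;
- no efficient algorithm with $(f,\mathsf{priv})$ and sample access distinguishes $x$ from a natural input with non-negligible advantage.

A task with an invisible attack is evadable with $\epsilon=\delta_0=\gamma/4$. To see this, form a batch from independent runs of $\mathbf V$. The model's error on it exceeds $\gamma/4$ with probability at least $3\gamma/4$. By a hybrid argument, a complete detector flags it with probability at most $\gamma/4+\mathsf{negl}(n)$.

**Definition 5 (OR-Encryption).** An *OR-encryption scheme* with fan-in $r$ and output length $\lambda$ consists of efficient algorithms $(\mathsf{Gen},\mathsf{Enc},\mathsf{Eval},\mathsf{Dec})$. Both $\mathsf{Enc}$ and the deterministic $\mathsf{Dec}$ use a secret key produced by $\mathsf{Gen}$. The algorithm $\mathsf{Eval}$ uses no key and maps $r$ ciphertexts to $\lambda$ bits. We require:

- **Correctness.** For all $\beta\in\{0,1\}^r$, except with probability bounded by one negligible function,
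$$\mathsf{Dec}\big(\mathsf{Eval}(\mathsf{Enc}(\beta_1),\dots,\mathsf{Enc}(\beta_r))\big)=\beta_1\vee\dots\vee\beta_r .$$
- **Security.** The oracles $\beta\mapsto\mathsf{Enc}(\beta)$ and $\beta\mapsto\mathsf{Enc}(0)$ are computationally indistinguishable.

*Leveled compact OR-encryption* exists if there is one polynomial $\lambda$ such that a scheme with output length $\lambda$ exists for every polynomial fan-in.

Compact fully homomorphic encryption implies this primitive. So does DDH (Section 11).

## 7 Mitigation vs. Detection for Arbitrary Tasks

**Theorem 1.** *There is an absolute constant $c_*$ with the following property. Let $\mathbb L$ be any task with $\ell$-bit answers, and let $\epsilon,\delta$ be inverse polynomials. If $\mathbb L$ has a $(\mu,\mu)$-DbM with $\mu\le(\epsilon\delta/n)^{c_*}/\ell$, then it has an $(\epsilon,\delta)$-DbD whose detector runs in either of the following ways:*

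- *in polynomial time with an oracle for Statistical Difference;*
- *in time $2^\ell\cdot\mathsf{poly}(n)$ with no oracle.*

*In both cases the trainer is efficient and the defense uses polynomially many samples. In particular, if $\ell=O(\log n)$, or if SZK = BPP as promise classes, then $\mathbb L$ is mitigable if and only if it is detectable.*

### 7.1 The published model

Fix a $(\mu,\mu)$-DbM with batch size $q$ that uses $K$ samples in total. A *state* $\omega$ consists of its trainer's output and all the samples its mitigator will need. Let $M_\omega$ be the randomized circuit that shuffles a batch uniformly, runs the mitigator with state $\omega$, and returns the flag together with the answers in the original order.

Let $A$ be any efficient algorithm with sample access that outputs $\mathbf x\in\mathcal X^q$. For a fresh state $\omega$ and $(\mathbf y,b)\leftarrow M_\omega(\mathbf x)$,
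$$\mathbb E\big[(1-b)\,\mathsf{err}(\mathbf x,\mathbf y)\big]\le 2\mu. \tag{1}$$
This follows from soundness against the attacker that ignores the model, runs $A$ and shuffles the result.

For fixed $\theta$, let $e(x)$ be the probability that the first answer of $M_\omega(x,\mathbf z)$ is wrong for $x$. Here $\omega$ is fresh, $\mathbf z$ consists of $q-1$ natural inputs, and the flag is ignored.

**The trainer $\mathbf T_\alpha$.** Draw $N=\lceil(d+n+1)/\alpha^2\rceil$ independent pairs $(\omega_j,\mathbf z_j)$. Publish the model $f$ that, on input $x$, picks a uniform $j\in[N]$ and returns the first answer of $M_{\omega_j}(x,\mathbf z_j)$. Keep nothing private.

**Lemma 1.** *We have $\mathbb E[\mathsf{err}(f)]\le3\mu$. Moreover, except with probability $2^{-n}$ over training,*
$$\big|\Pr[h(x,f(x))=1]-e(x)\big|\le\alpha\quad\text{for all }x\in\mathcal X. \tag{2}$$

*Proof.* By symmetry, $\mathbb E[\mathsf{err}(f)]$ equals the expected error of $M_\omega$ on a natural batch. This is at most $2\mu+\mu$ by (1) and completeness.

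For fixed $\theta$ and $x$, the error probability of $f$ is an average of $N$ independent $[0,1]$ variables of mean $e(x)$. By Hoeffding's inequality and a union bound, (2) fails with probability at most $2^{d+1}\exp(-2N\alpha^2)\le2^{-n}$. ∎

### 7.2 Probes

Given $\epsilon,\delta$ and an inverse polynomial $\sigma$ to be chosen later, set
$$\alpha=\frac{\epsilon\delta}{16},\quad t=\Big\lceil\frac{32n}{\alpha^2}\Big\rceil,\quad k=\Big\lceil\frac n\alpha\Big\rceil,\quad r=\Big\lceil\frac{8\ell}{\sigma^2}\Big\rceil,\quad \mu=\frac{\alpha\delta}{16r}. \tag{3}$$
Take a $(\mu,\mu)$-DbM, with batch size $q$. Put $s=\lfloor(q-1)/r\rfloor$ and $m=s+1=\lceil q/r\rceil$. Our detectors use batches of size $m$.

A *probe of* $\mathbf x\in\mathcal X^m$ is sampled as follows.

1. Pick a uniform position in $\mathbf x$. Let $x$ be the input there, and let the block $G_1^1$ consist of the other $s$ inputs.
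2. Draw blocks $G_1^0$ and $G_j^0,G_j^1$ for $2\le j\le r$, each consisting of $s$ natural inputs. Draw a padding $\mathbf z$ of $q-1-rs$ natural inputs and a fresh state $\omega$.
3. For $\beta\in\{0,1\}$, define a randomized circuit $C_\beta$ with all this data hardwired. It sets $u_1=\beta$, picks uniform bits $u_2,\dots,u_r$, and outputs the first answer of
$$M_\omega(x,G_1^{u_1},\dots,G_r^{u_r},\mathbf z).$$
The one exception is that $C_1$ outputs $\bot$ if $M_\omega$ flags.
4. Output $\pi=(x,C_0,C_1)$.

Define
$$\Delta(\pi)=\mathrm{TV}(C_0,C_1),\qquad \mathsf{gap}(\pi)=\mathbb E\,h(x,C_0)-\mathbb E\,h(x,C_1).$$
Clearly $\mathsf{gap}(\pi)\le\Delta(\pi)$.

**Lemma 2 (Natural probes lose information).** *If $\mathbf x$ is natural, then $\mathbb E\,\Delta(\pi)\le\sigma$.*

*Proof.* Fix all the data from steps 1 and 2. Let $U$ be uniform in $\{0,1\}^r$. Let $Y$ be the first answer when $U$ selects the blocks, ignoring the flag. Let $\Delta_j$ be the distance between the laws of $Y$ given $U_j=0$ and given $U_j=1$.

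Each of these laws is at distance $\Delta_j/2$ from the law of $Y$. Pinsker's inequality therefore gives $I(U_j;Y)\ge\Delta_j^2/2$, in nats. Since the $U_j$ are independent,
$$\sum_j\Delta_j^2\le2\sum_jI(U_j;Y)\le2I(U;Y)\le2\ell .$$

Now average over the data. Given $\theta$, the $r$ pairs of blocks are i.i.d., and $M_\omega$ treats them symmetrically. All the $\Delta_j$ thus have the same distribution, and $\mathbb E\Delta_1\le\sqrt{2\ell/r}\le\sigma/2$.

Replacing flagged answers by $\bot$ in $C_1$ adds at most the flag probability. By completeness, its mean is at most $\mu\le\sigma/2$. ∎

For fixed $\theta$, call $\mathbf x$ *exposed* if its probes satisfy $\mathbb E_\pi\,\mathsf{gap}(\pi)\ge2\alpha$. Since $\mathsf{gap}\le1$, a probe of an exposed batch has $\mathsf{gap}\ge\alpha$ with probability at least $\alpha$. Among $k$ independent probes, one therefore does, except with probability $e^{-n}$.

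**Lemma 3 (Successful attacks are exposed).** *Let $\mathbf V$ be efficient, $f\leftarrow\mathbf T_\alpha$ and $\mathbf x\leftarrow\mathbf V^{\mathcal D}(f)$. Then*
$$\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))>\epsilon\text{ and }\mathbf x\text{ is not exposed}]\le\delta/2 .$$

*Proof.* Fix $\theta$ and $\mathbf x$, and average over the probe. In $C_0$, the input $x$ is accompanied by $q-1$ natural inputs. Hence
$$\mathbb E_\pi\,\mathsf{gap}(\pi)=\frac1m\sum_ie(x_i)-\zeta,\qquad\text{where }\zeta=\mathbb E_\pi\mathbb E\,h(x,C_1).$$
In $C_1$, the batch consists of $\mathbf x$ and $q-m$ natural inputs. Call this batch $\mathbf x'$. Since $x$ is a uniform member of $\mathbf x$ and $q/m\le r$,
$$\zeta=\mathbb E\Big[(1-b)\frac1m\sum_{i\le m}h(x_i,y_i)\Big]\le r\,\mathbb E\big[(1-b)\,\mathsf{err}(\mathbf x',\mathbf y)\big].$$

Apply (1) to the algorithm that runs $\mathbf T_\alpha$, runs $\mathbf V$, and appends natural inputs. Averaging over $\theta$ and $\mathbf x$, we get $\mathbb E\zeta\le2r\mu$. Thus $\Pr[\zeta>\alpha]\le2r\mu/\alpha=\delta/8$.

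Suppose that $\zeta\le\alpha$, that (2) holds, and that $\mathbf x$ is not exposed. Then $\frac1m\sum_ie(x_i)<3\alpha$, so the expected error of $f$ on $\mathbf x$ is at most $4\alpha$. By Markov's inequality over the coins of $f$, the error exceeds $\epsilon$ with probability at most $4\alpha/\epsilon=\delta/4$. The total is at most $\delta/8+2^{-n}+\delta/4\le\delta/2$. ∎

We next amplify a probe. The *encoding* $E^\pi_\beta$ of a bit $\beta$ consists of $t$ pairs $(y_j,y'_j)$, with $y_j\leftarrow C_\beta$ and $y'_j\leftarrow C_{1-\beta}$ all independent. Its *score* is $\frac1t\sum_j\big(h(x,y_j)-h(x,y_j')\big)$.

**Lemma 4.** *We have $\mathrm{TV}(E_0^\pi,E_1^\pi)\le2t\Delta(\pi)$. The score of $E^\pi_\beta$ has mean $(-1)^\beta\mathsf{gap}(\pi)$, and it deviates from this by $\alpha/4$ or more in a given direction with probability at most $e^{-n}$. In particular, if $\mathsf{gap}(\pi)\ge\alpha/2$, the sign of the score reveals $\beta$ except with probability $e^{-n}$.*

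*Proof.* The first claim follows by changing the $2t$ samples one at a time. The summands of the score lie in $[-1,1]$, so Hoeffding's inequality gives the bound $\exp(-t\alpha^2/32)\le e^{-n}$. ∎

### 7.3 Proof of Theorem 1

Take $\sigma=\delta/(12kt)$. For a suitable absolute constant $c_*$, the value of $\mu$ in (3) is at least $(\epsilon\delta/n)^{c_*}/\ell$. So the required DbM exists.

We need a tester that, with error at most $2^{-n}$, says "far" if $\mathsf{gap}(\pi)\ge\alpha$ and "close" if $\Delta(\pi)<1/(6t)$. By Lemma 4, one Statistical Difference query on $(E^\pi_0,E^\pi_1)$ is such a tester. Alternatively, $2^\ell\mathsf{poly}(n)$ runs of $C_0$ and $C_1$ estimate $\Delta(\pi)$ to within $\alpha/8$. This also suffices, and it uses no further samples from $\mathcal D$.

The trainer is $\mathbf T_\alpha$. The detector draws $k$ independent probes of its batch and flags if the tester calls any of them far.

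- *Correctness.* By Lemma 1, $\Pr[\mathsf{err}(f)>\epsilon]\le3\mu/\epsilon\le\delta$.
- *Completeness.* By Lemma 2 and Markov's inequality, a natural batch is flagged with probability at most $k(6t\sigma+2^{-n})\le\delta$.
- *Soundness.* An exposed batch is flagged except with probability $e^{-n}+2^{-n}$. By Lemma 3, the soundness error is at most $\delta/2+e^{-n}+2^{-n}\le\delta$. ∎

*Remark 2.* The trainer uses at most $N(K+q)$ samples and the detector at most $k(K+2q)$. To defend against attackers with $K_{\rm Attack}$ samples, the mitigator need only resist $K_{\rm Attack}+N(K+q)+q$ samples.

If $q\le r$, for instance if $q=1$, then the blocks are empty and $\Delta(\pi)$ is just a flag probability, which can be estimated directly. In this case the detector is efficient with no assumption.

## 8 Oblivious Transfer from a Separation

**Theorem 2.** *If some efficient task is both mitigable and evadable, then two-message semi-honest oblivious transfer with statistical sender privacy exists, and so does public-key encryption.*

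*Proof.* Let $\epsilon,\delta_0$ be as in Definition 3, and put $\delta=\delta_0/n$. With $\alpha,t,k$ as in (3), set
$$w=\lceil k/\delta\rceil,\qquad\rho=\frac{\delta}{4kw},\qquad v=\lceil n/\rho\rceil,\qquad\sigma=\frac1{8vt}.$$
These determine $r$ and $\mu$. Fix a $(\mu,\mu)$-DbM, which is the only one we use. The trainer $\mathbf T_\alpha$ is correct by Lemma 1, so Definition 3 provides a time bound $\tau$ for batch size $m$.

Let $\mathbf V$ pick one of the first $n$ machines in a standard enumeration at random and run it for $\tau$ steps. If the result is not a batch, $\mathbf V$ outputs a default one. Any fixed attacker running in time $\tau$ is chosen with probability at least $1/n$. So the single attacker $\mathbf V$ defeats every efficient detector at $(\epsilon,\delta)$.

**Two kinds of probe.** Let $\mathcal N$ be the distribution of a probe of a natural batch, under a fresh $\theta$.

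A *trial* draws a fresh $\theta$, runs $\mathbf T_\alpha$ and $\mathbf V$, and samples a probe $\pi$ of the resulting batch. The probe *passes* if a sample of $E_0^\pi$ has score at least $3\alpha/4$. Since the task is efficient, both $\mathcal N$ and trials can be sampled efficiently.

The detector that never flags is complete, so it is unsound against $\mathbf V$. By Lemma 3, the batch of $\mathbf V$ is therefore exposed with probability at least $\delta/2$. By Lemma 4, a trial passes with probability at least $(\delta/2)\alpha(1-e^{-n})\ge\alpha\delta/4$.

Let $\mathcal G$ be the distribution of $\pi$ conditioned on passing. Using $\lceil4n/(\alpha\delta)\rceil$ trials, we can sample it, together with its $\theta$, up to statistical error $e^{-n}$. A probe with $\mathsf{gap}<\alpha/2$ passes with probability at most $e^{-n}$. Hence the holder of $\theta$ decodes encodings under a probe from $\mathcal G$ with negligible error.

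**Claim.** *Let $c$ be a uniform bit, and draw $\pi_c\leftarrow\mathcal G$ and $\pi_{1-c}\leftarrow\mathcal N$ independently. Every efficient predictor given $(\pi_0,\pi_1)$ errs on $c$ with probability at least $\rho$. This holds also with the approximate sampler for $\mathcal G$.*

Suppose that a predictor has error $\eta$ on the exact distribution. In a *match* between two probes, we present them in random order, and the one the predictor points to wins.

Consider the following detector. It draws $k$ probes of its batch. Each plays $w$ matches against fresh samples from $\mathcal N$. The detector flags if some probe wins all its matches.

On a natural batch, a probe and its $w$ opponents are i.i.d. If all pairs among them played, at most one could win every match. By symmetry, the detector flags with probability at most $k/(w+1)\le\delta$. So it is complete, and it must be unsound against $\mathbf V$.

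Now let the batch come from $\mathbf V$. For the analysis, apply the passing test to each of the $k$ probes. If the batch is exposed, some probe passes except with probability $2e^{-n}$. Each probe and its test are distributed as in a trial. So the probability that some probe both passes and loses a match is at most $kw\eta$. By Lemma 3,
$$\delta<\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))>\epsilon\text{ and }b=0]\le\delta/2+2e^{-n}+kw\eta .$$
Thus $\eta\ge\delta/(3kw)\ge\rho+e^{-n}$, which proves the claim.

**The protocol.** The receiver holds a bit $c$, and the sender holds bits $a_0,a_1$.

1. The receiver picks uniform bits $c_1,\dots,c_v$ with XOR $c$. For each $j$ it draws $\pi_{j,c_j}\leftarrow\mathcal G$, keeping the instance, and $\pi_{j,1-c_j}\leftarrow\mathcal N$. It sends all the pairs $(\pi_{j,0},\pi_{j,1})$.
2. The sender picks uniform bits $g_1,\dots,g_v$ with XOR $a_0$. For each $j$ it sends an encoding of $g_j$ under $\pi_{j,0}$ and an encoding of $g_j\oplus a_0\oplus a_1$ under $\pi_{j,1}$.
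3. The receiver decodes the bits $g_j\oplus c_j(a_0\oplus a_1)$ and outputs their XOR.

Except with negligible probability, the output is $a_0\oplus c(a_0\oplus a_1)=a_c$. The first message hides $c$, by the claim and the XOR lemma (Fact 2).

For sender privacy, replace every encoding under a probe from $\mathcal N$ by an encoding of 0. By Lemmas 2 and 4, this changes the receiver's whole view by at most $2tv\sigma=1/4$. The remaining encoded bits are uniform subject to having XOR $a_c$. So the real views for the two values of $a_{1-c}$ are within distance $1/2$.

Finally, run $n$ independent copies with the same $c$. The sender splits each of $a_0,a_1$ into $n$ independent XOR-shares, one per copy. Correctness and receiver privacy are preserved. Condition on the shares of $a_c$. By Fact 3, the distance between the two views is then a product of $n$ numbers, each at most $1/2$. This proves statistical sender privacy. Public-key encryption follows by Fact 4. ∎

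*Remark 3.* The proof relativizes. By Impagliazzo and Rudich [1989], no relativizing construction obtains an efficient, mitigable, evadable task from one-way permutations.

## 9 Learning Task $\mathbb L^{\mathsf{or}}$

An attacker can choose which honestly generated ciphertexts the mitigator evaluates. We first make evaluation robust to this choice.

**Lemma 5.** *An OR-encryption scheme with fan-in $r$ and output length $\lambda$ gives one with output length $n(\lambda+n)$ and the following property. Encrypt any fixed list of at most $2^n$ bits. Except with probability $2^{-n}$, every $r$-tuple of distinct list entries evaluates correctly with probability at least $1-e^{-n/8}$ over the coins of $\mathsf{Eval}$.*

*Proof.* Use $R=32n(r+1)$ independent keys, and encrypt each bit under all of them. To evaluate, choose $n$ independent uniform key indices, evaluate under each, and output the indices and the results. Decrypt by majority. Security follows by a hybrid argument.

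Fix a tuple. Under each key, consider its failure probability over the coins of the original $\mathsf{Eval}$. These are $R$ independent $[0,1]$ variables of mean at most $1/8$. Their average exceeds $1/4$ with probability at most $e^{-R/32}$. A union bound over at most $2^{nr}$ tuples gives $2^{-n}$. When the average is at most $1/4$, the majority fails with probability at most $e^{-n/8}$. ∎

OR-encryption implies one-way functions. We may therefore also use signatures and ordinary private-key encryption $\mathsf{Enc}'$ (Fact 5).

**Defining the instance.** The instance $\theta$ contains a key for the scheme of Lemma 5, a key for $\mathsf{Enc}'$, and a signature key pair with verification key $\mathsf{vk}$. It also contains independent uniform secrets
$$\kappa_{i,j,\beta}\in\{0,1\}^n,\qquad i,j\in[n],\ \beta\in\{0,1\}.$$
A *table* has an $n$-bit cell for each triple $(i,j,\beta)$. An answer consists of a number in $[n]$ and a table. The table is given either in the clear or as one evaluated ciphertext per bit. Thus $\ell=O(n^4(\lambda+n))$.

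**Defining $\mathcal D$.**

1. Draw a *level* $i\in[n]$. Each $i<n$ has probability $2^{-i}$, and level $n$ has the remaining probability.
2. Draw a uniform *serial number* $a\in\{0,1\}^n$.
3. Let $B$ be the table with $\kappa_{i,j,a_j}$ in cell $(i,j,a_j)$ for each $j$, and zeros elsewhere.
4. The input $x$ consists of $\mathsf{vk}$, the message $(a,\mathsf{Enc}(B),\mathsf{Enc}'(i))$, and a signature on that message. The table $B$ is encrypted bit by bit.
5. The label $y$ consists of $i$ and the clear table holding all $2n$ secrets of level $i$, with zeros elsewhere.

**Defining $h$.** Read $a$ from $x$ and decrypt $i$. If this fails, return 0. Decrypt the table of $y$ if necessary. Return 0 exactly when, for some $j$, cell $(i,j,1-a_j)$ holds $\kappa_{i,j,1-a_j}$.

The task is efficient, and every label is a valid answer to its input.

**Lemma 6 (DbM exists).** *For every inverse polynomial $\delta$, the task $\mathbb L^{\mathsf{or}}$ has an $(n/r,\delta)$-DbM with batch size $r$.*

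*Proof.* The trainer draws $K=\lceil r/\delta\rceil$ samples. Its model always answers with the bitwise OR of the tables in their labels. This is valid on every level that was seen. Writing $p_i$ for the probability of level $i$, the expected error is at most $\sum_ip_i(1-p_i)^K\le n/K$. Markov's inequality gives correctness.

The mitigator reads $\mathsf{vk}$ from a sample of its own. It flags if some signature is invalid under this key or if two serial numbers coincide. Otherwise it applies $\mathsf{Eval}$ at each bit position of the $r$ encrypted tables, and gives the resulting table as the answer to every input. A natural batch is flagged with probability at most $r^2 2^{-n}$.

For soundness, consider any efficient attacker. By unforgeability, except with negligible probability, the messages in an unflagged batch come from $r$ distinct samples drawn in the experiment. These samples can all be drawn in advance, and their plaintexts are independent of the encryption keys. By Lemma 5, the answer therefore decrypts to the OR of the $r$ tables, except with negligible probability.

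In that OR, cell $(i,j,\beta)$ holds $\kappa_{i,j,\beta}$ whenever some input has level $i$ and $a_j=\beta$. Two inputs of the same level have serial numbers that differ at some $j$, so both are answered correctly. An input can be answered wrongly only if it is alone at its level. There are at most $n$ such inputs. ∎

**Lemma 7 (An invisible attack exists).** *The task $\mathbb L^{\mathsf{or}}$ has an invisible attack of strength $1/2$.*

*Proof.* Let the trainer use at most $K\ge1$ samples, and set $i^*=\lceil\log_2 4K\rceil<n$. The attacker draws $n2^{i^*}\le8nK$ samples and outputs the first input whose label shows level $i^*$. Up to statistical error $e^{-n}$, its output $x$ is a fresh input conditioned on having level $i^*$.

With probability at least $3/4$, the trainer saw no sample of level $i^*$. Condition on this and on the serial number $a$ of $x$. Then the keys, $f$, $x$ and the coins of $f$ are jointly independent of the $n$ secrets $\kappa_{i^*,j,1-a_j}$. So $f(x)$ is valid with probability at most $n2^{-n}$. The overall error probability is at least $3/4-\mathsf{negl}(n)\ge1/2$.

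For invisibility, note that the distinguishing experiment never decrypts, so it can be simulated with encryption oracles. Replace every ciphertext by an encryption of zeros. This changes the distinguisher's advantage negligibly. Afterwards, the distribution of the challenge does not depend on its level, so the advantage is zero. ∎

## 10 Main Result

**Theorem 3.** *The following are equivalent.*

*(a) Leveled compact OR-encryption exists.*

*(b) There is a polynomial $\ell$ such that, for every inverse polynomial $\mu$, some efficient task with $\ell$-bit answers has both a $(\mu,\mu)$-DbM and an invisible attack of strength $1/2$.*

*Moreover, (a) follows from any one efficient mitigable task with an invisible attack of inverse-polynomial strength. Under DDH, such a task exists with strength $1/2$.*

The remaining ingredient is the following lemma.

**Lemma 8 (A mitigator evaluates OR).** *Suppose that an efficient task with $\ell$-bit answers has a $(\mu,\mu)$-DbM and an invisible attack of strength $\gamma$. Then for every polynomial $r\le\gamma/(16\mu)$ there is an OR-encryption scheme with fan-in $r$ and output length $(\ell+1)\lceil n/\gamma^2\rceil$.*

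*Proof.* Let $q$ be the batch size and $s=\lfloor(q-1)/r\rfloor$. Let $\mathbf V$ be the invisible attack on the trainer $\mathbf T_{\gamma/8}$ of Section 7.1. For fixed $\theta$ and $f$, let $\mathcal Q$ be the distribution of $\mathbf V^{\mathcal D}(f)$. We first define a basic scheme.

- $\mathsf{Gen}$ draws $\theta$, then $f\leftarrow\mathbf T_{\gamma/8}$, then $x^*\leftarrow\mathcal Q$. The key is $(\theta,f,x^*)$.
- $\mathsf{Enc}(\beta)$ outputs a header and a block. The header consists of $x^*$, a fresh state $\omega$, and a padding $\mathbf z$ of $q-1-rs$ natural inputs. The block consists of $s$ independent inputs, which are natural if $\beta=0$ and drawn from $\mathcal Q$ if $\beta=1$.
- $\mathsf{Eval}$ takes the first header and all the blocks $G_1,\dots,G_r$, and runs $M_\omega(x^*,G_1,\dots,G_r,\mathbf z)$. It outputs $y=\bot$ if the batch is flagged, and the first answer otherwise.

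The key holder can compute the *test bit* $h(x^*,y)$.

**Security.** Replace the draws from $\mathcal Q$ inside the blocks by natural inputs, one at a time. An algorithm with $f$ and sample access can generate everything else in these hybrids, including $x^*$ and the other draws from $\mathcal Q$. So invisibility implies security.

**If all bits are 0,** then $x^*$ is accompanied by $q-1$ natural inputs. By Lemma 1,
$$\mathbb E\,e(x^*)\ge\gamma-\gamma/8-2^{-n}.$$
By invisibility and completeness, the batch is flagged with probability at most $\mu+\mathsf{negl}(n)\le\gamma/16+\mathsf{negl}(n)$. The test bit is therefore 1 with probability at least $3\gamma/4$.

**If $j\ge1$ bits are 1,** the batch consists of $js+1\ge q/r$ draws from $\mathcal Q$, together with natural inputs. Let
$$\xi_j=\mathbb E[(1-b)\,\mathsf{err}(\mathbf x,\mathbf y)]$$
for such a batch. Given $\theta$ and $f$, the draws from $\mathcal Q$ are i.i.d., and $x^*$ is one of them. By symmetry, the test bit is 1 with probability at most $\frac q{js+1}\xi_j\le r\xi_j$.

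We claim that $\max_j\xi_j\le4\mu$. Since the task is efficient, an algorithm can estimate all the $\xi_j$ to within $\mu/2$, with probability at least $2/3$, by simulating the experiment on instances of its own. It can then use its sample oracle to produce a batch for the $j$ with the largest estimate. Applying (1) to this algorithm gives $\frac23(\max_j\xi_j-\mu)\le2\mu$, which proves the claim. So the test bit is 1 with probability at most $4r\mu\le\gamma/4$.

**Amplification.** Run $\lceil n/\gamma^2\rceil$ copies of the basic scheme with independent keys. Decrypt to 1 exactly when fewer than a $\gamma/2$ fraction of the test bits are 1. By Hoeffding's inequality, the error is at most $e^{-n/8}$ for every plaintext vector. Security is preserved by a hybrid argument, and each copy contributes $\ell+1$ output bits. ∎

*Proof of Theorem 3.* Assume (a). Given $\mu$, build $\mathbb L^{\mathsf{or}}$ with fan-in $r=\lceil n/\mu\rceil$. Its answer length does not depend on $r$, so Lemmas 6 and 7 give (b).

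Assume (b). Given $r$, apply Lemma 8 with $\gamma=1/2$ and $\mu=1/(32r)$. The output length $4n(\ell+1)$ does not depend on $r$, which gives (a). For a single mitigable task with an attack of strength $\gamma$, take $\mu=\gamma/(16r)$ instead.

Under DDH, Fact 6 gives one scheme that is perfectly correct for all polynomial fan-ins. It already has the property in Lemma 5, so we use it directly. The resulting task does not depend on $r$. Lemma 6 applies to it for every polynomial $r$, and Lemma 7 gives the attack. ∎

*Remark 4 (The threshold $1/\ell$).* From one-way functions alone, concatenating $r$ ordinary ciphertexts is an OR-encryption scheme with $\lambda=O(nr)$. For every polynomial $r$, Section 9 then gives a task with $\ell=O(n^5r)$, an invisible attack, and a mitigator of error $n/r=O(n^6/\ell)$.

The proof of Theorem 2 uses one mitigator, of error $(\epsilon\delta_0/n)^{O(1)}/\ell$. So for invisible attacks of constant strength on efficient tasks, error $n^{O(1)}/\ell$ is attainable from one-way functions, while error $n^{-O(1)}/\ell$ implies oblivious transfer. The exponents are absolute constants, and $\ell$ can be an arbitrarily large polynomial.

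*Remark 5.* Condition (a) also gives single-server private information retrieval with $\lambda$-bit replies for databases of any polynomial size. To read position $i$, the client sends $\mathsf{Enc}(1[j=i])$ and $\mathsf{Enc}(0)$ for each $j$. The server picks the former where its database has a 1 and the latter elsewhere, and evaluates.

## 11 Cryptographic Tools

**Fact 1** [Sahai and Vadhan, 2003]. *Statistical Difference* asks whether two given sampling circuits have output distributions at distance above $2/3$ or below $1/3$. This promise problem is complete for SZK. Our oracle may answer arbitrarily outside the promise.

**Fact 2 (Yao's XOR lemma, uniform version;** see Goldreich et al. [2011]**).** Let $(W,c)$ be efficiently samplable, with $c$ a bit, and let $\rho$ be an inverse polynomial. Suppose every efficient algorithm given $W$ errs on $c$ with probability at least $\rho$ for all large $n$. Then, for $v=\lceil n/\rho\rceil$ independent copies, no efficient algorithm predicts $c_1\oplus\dots\oplus c_v$ from $W_1,\dots,W_v$ with non-negligible advantage.

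**Fact 3** [Sahai and Vadhan, 2003]. Given distributions $P_i^0,P_i^1$ for $i\in[n]$, let $P^\beta$ be the uniform mixture of the products $\bigotimes_iP_i^{\beta_i}$ with $\bigoplus_i\beta_i=\beta$. Then $\mathrm{TV}(P^0,P^1)=\prod_i\mathrm{TV}(P_i^0,P_i^1)$. Indeed, $P^0-P^1=2^{1-n}\bigotimes_i(P_i^0-P_i^1)$.

**Oblivious transfer.** In the two-message semi-honest version that we use, the receiver learns $a_c$ except with negligible probability, and its message computationally hides $c$. For fixed $c$ and $a_c$, the honest receiver's views for the two values of $a_{1-c}$ are at negligible statistical distance.

**Fact 4.** Such a protocol gives public-key encryption. The public key is a receiver message for $c=0$, and an encryption of $a$ is the sender's reply on $(a,0)$. For security, switch the key to a message for $c=1$, after which $a$ is statistically hidden.

**Fact 5.** Private-key encryption implies one-way functions [Impagliazzo and Luby, 1989]. OR-encryption gives private-key encryption: encrypt a bit $r$ times, and decrypt through $\mathsf{Eval}$. One-way functions give signatures unforgeable under chosen-message attack [Rompel, 1990]. They also give pseudorandom functions [Håstad et al., 1999; Goldreich et al., 1986], and hence perfectly correct chosen-plaintext-secure encryption with $O(n)$-bit ciphertexts for messages of up to $n$ bits.

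**Fact 6** [ElGamal, 1985]. Take a group of prime order $p>2^n$ with generator $g$, and a uniform secret $z\in\mathbb Z_p$. Encrypt $\beta$ as $(g^u,g^{zu+\beta})$ for uniform $u$, attaching the group description. Evaluate by multiplying ciphertexts coordinatewise. Decrypt $(A,B)$ to 0 exactly when $B=A^z$. This scheme is secure under DDH and computes OR without error for every fan-in below $p$.
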